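# An exact convexity criterion for robust decentralized nonlinear estimation over noisy directed networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized nonlinear estimation; Unbalanced graph; Communication noise; Convex Lyapunov function; Converse theorem

## Abstract

This paper determines which nonlinear sensors the projected consensus+innovation algorithm can fuse robustly over all directed networks with noisy links. The unknown parameter is interior to a compact convex set, and the sensors come from a compact family with Lipschitz Jacobians. To this family we attach a number $\rho$, defined by a minimization over convex functions of the parameter. We prove that $\rho$ is exactly the worst long-run average loss of the algorithm over all networks, in the limit of vanishing bias in the updates. The value is the same for arbitrary switching unbalanced digraphs as for fixed, balanced, strongly connected digraphs with any prescribed link weight. If $\rho=0$, the estimates converge almost surely and in mean square under uniform joint strong connectivity and observability conditions, without balance or monotonicity. If $\rho>0$, suitably initialized fixed balanced networks stall at a wrong state for arbitrarily long times when the gain is small, and forever under an arbitrarily small bias. As an application, range sensors on a plane locate a source in a dome above it from every initial estimate, even in cases where every sensor violates monotonicity.

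## 1. Introduction

Sensor networks for source localization and power system monitoring must estimate a common parameter from nonlinear, partial measurements. A standard method is the consensus+innovation algorithm, in which each agent averages its estimate with those of its neighbours and corrects it with its own data. Zhang and Zhang [17] proved convergence for linear measurements over balanced Markovian graphs. Wang et al. [16] allowed random observation matrices, graphs and delays, and Fu et al. [5] recently treated a continuous-time linear model over a fixed noisy digraph. Kar et al. [7] studied nonlinear measurements with imperfect communication. Sahu et al. [11] added a convex constraint and proved consistency over undirected graphs under an aggregate monotonicity condition. Meng and Li [9] handled fixed unbalanced digraphs by a two-variable method, under a quadratic gradient growth condition. Wang and Guo [15] analyzed the basic projected algorithm over noisy unbalanced digraphs. They require symmetric matrices $W_i$ such that the measurement functions $f_i$ and their Jacobians $H_i$ satisfy

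$$(x-y)^TW_i(x-y)\le (x-y)^TH_i(x)^T[f_i(x)-f_i(y)],\qquad x,y\in\Theta, \tag{1}$$

together with an excitation condition (CPE or JCPE) coupling the $W_i$ to the graph. They close by asking whether suitable $W_i$ always exist.

However, these conditions on nonlinear sensors are only sufficient. Those in [11,15] are tied to the Euclidean distance and can fail for sensors as common as range finders. They leave open what the algorithm actually requires of the sensors, and whether unbalance and switching make it require more. We answer both questions for convergence that is robust, or uniform, over networks. Compared with [9,11,15], the contributions are as follows.

- We give an exact formula for the worst long-run loss over all networks under vanishing bias. It yields a necessary and sufficient condition for robust convergence, in which a convex function on the parameter set replaces the Euclidean distance in (1).
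- The worst case is already approached on fixed balanced digraphs with equal link weights. Unbalance and switching therefore do not increase it, and stronger links do not reduce it.
- Under our condition, uniform joint strong connectivity and observability give almost sure convergence. Every graph may be disconnected, a case that [15, Remark 9] left unresolved.
- The condition holds for range sensors on a plane, even when no matrices $W_i$ exist for any graph. This answers the closing question of [15] in the negative. For additive sensors we obtain an explicit criterion, which is exact even without bias.

Several ingredients are known. Convex Lyapunov functions give sufficient conditions for reaction–diffusion systems [10], and their weighted sums decrease along consensus dynamics [8,14]. De Leenheer [3] used common linear Lyapunov functions for coupled linear systems with an invariant cone. Tobasco et al. [13] characterized extremal time averages of a single differential equation by duality over auxiliary functions. The main new step here is the converse for networks. Restricting the auxiliary functions to be convex produces a pair of measures in convex order, and Strassen's theorem [12] turns this pair into a communication graph.

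Section 2 formulates the problem. Sections 3 and 4 state the results for fixed and time-varying graphs, and Section 5 proves them. Section 6 gives examples and Section 7 concludes.

## 2. Problem formulation

Let $\theta$ be the unknown parameter and $\|\cdot\|$ the Euclidean norm.

**Assumption 1.** The set $\Theta\subset\mathbb R^n$ is compact and convex, and $\theta\in\operatorname{int}\Theta$.

Write $\Delta$ for the diameter of $\Theta$, $\Pi_\Theta$ for the projection onto it, and
$$K(x)=\{\nu:\nu\cdot(y-x)\le0\text{ for all }y\in\Theta\}$$
for its normal cone at $x$. The available sensors form a *catalogue* $S$. Sensor $s$ has a vector-valued measurement function $f_s$ with Jacobian $H_s$.

**Assumption 2.** The catalogue $S$ is a compact metric space. Each $f_s$ is $C^1$ near $\Theta$. The maps $f_s(x)$ and $H_s(x)$ are continuous on $\Theta\times S$, and $H_s$ is Lipschitz on $\Theta$ uniformly in $s$.

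Finite catalogues are included. The mean innovation of sensor $s$ is
$$b_s(x)=H_s(x)^T[f_s(\theta)-f_s(x)].$$
Fix constants $B,L>0$ such that every $b_s$ is bounded by $B$ and $L$-Lipschitz on $\Theta$.

A *network* consists of agents $1,\dots,N$, their sensors $s_1,\dots,s_N\in S$ (repetitions allowed), and weights $a_{ij}(k)\ge0$ on the links $j\to i$, with $a_{ii}(k)=0$. It is *balanced* if $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$ for all $i,k$. Agent $i$ measures $z_i(k)=f_{s_i}(\theta)+v_i(k)$ and receives $x_j(k)+w_{ji}(k)$ from its neighbour $j$. Starting from $x_i(0)\in\Theta$, it updates by

$$\begin{aligned}x_i(k+1)=\Pi_\Theta\Big[x_i(k)&+c(k)\sum_ja_{ij}(k)\big(x_j(k)+w_{ji}(k)-x_i(k)\big)\\&+c(k)H_{s_i}(x_i(k))^T\big(z_i(k)-f_{s_i}(x_i(k))\big)+c(k)d_i(k)\Big].\end{aligned}\tag{2}$$

For $d_i(k)=0$ this is the algorithm of [15]. The *bias* $d_i(k)$ represents systematic errors, such as link offsets or model mismatch.

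**Assumption 3.** There is a filtration $\{\mathcal F(k),k\ge-1\}$ with the following properties. The initial state is $\mathcal F(-1)$-measurable. The weights $a_{ij}(k)$ and biases $d_i(k)$ are $\mathcal F(k-1)$-measurable, the biases are bounded by a constant, and $\sum_ja_{ij}(k)\le D$ for a constant $D$. The noises $v_i(k),w_{ji}(k)$ are martingale differences with conditional second moments at most a constant $\sigma^2$.

**Assumption 4.** The gains are deterministic, with $c(k)>0$, $\sum_kc(k)=\infty$, $\chi:=\sum_kc^2(k)<\infty$ and $(D+2)c(k)\le1/2$.

**Remark 1.** The graphs may be random and may depend on the current estimates. The noises may vanish. The last inequality in Assumption 4 always holds after finitely many steps.

Let $P(k)$ be the stochastic matrix with off-diagonal entries $c(k)a_{ij}(k)$. Then (2) reads

$$x_i(k+1)=\Pi_\Theta\Big[\sum_jP_{ij}(k)x_j(k)+c(k)u_i(k)\Big],\qquad u_i(k)=b_{s_i}(x_i(k))+d_i(k)+\xi_i(k), \tag{3}$$

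where $\xi_i(k)$ is a martingale difference with bounded conditional second moments.

A *loss* is a continuous function $\ell_s(x)\ge0$ on $\Theta\times S$ with $\ell_s(\theta)=0$. The main example is the *prediction loss*
$$\ell_s(x)=\|f_s(x)-f_s(\theta)\|^2.$$
It is the natural quantity to bound uniformly over networks, because a poorly connected agent can be expected to fit its own data but not to recover $\theta$.

By a diagonal argument, on each sample path there are probability vectors $\pi(k)$ with $\pi(k)^T=\pi(k+1)^TP(k)$. This is an absolute probability sequence [14], and $\pi_i(k)$ measures the influence of agent $i$. Fix one such sequence, deterministic if the weights are, and equal to $(1/N,\dots,1/N)$ if the network is balanced. Put $\tau(k)=\sum_{t<k}c(t)$ and

$$R(k)=\frac1{\tau(k)}\sum_{t<k}c(t)\sum_i\pi_i(t+1)\,\ell_{s_i}(x_i(t)),\qquad R_\infty=\limsup_{k\to\infty}R(k).$$

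Let $\mathcal C$ be the cone of functions $V$ that are $C^1$ near $\Theta$, are convex with Lipschitz gradient on $\Theta$, and satisfy $\nabla V(x)\cdot\nu\ge0$ for all $x\in\Theta$ and $\nu\in K(x)$. Define

$$\rho(V)=\max_{x\in\Theta,\ s\in S}\big[\ell_s(x)+\nabla V(x)\cdot b_s(x)\big],\qquad \rho=\inf_{V\in\mathcal C}\rho(V). \tag{4}$$

Taking $x=\theta$ shows that $\rho\ge0$.

**Remark 2.** No graph appears in (4). The functions $V$ may depend on $\theta$, since they are used only in the analysis. If (1) holds with $W_s\succeq0$, then the loss $(x-\theta)^TW_s(x-\theta)$ and $V=\frac12\|x-\theta\|^2$ give $\rho=0$.

## 3. Case of fixed graph

Our first result shows that fixed balanced graphs can sustain the loss $\rho$. All proofs are in Section 5.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. Let $a,\delta,T>0$, $\varepsilon\in(0,1)$ and a finite set $S_0\subset S$ be given. There exist an initial state and a fixed, balanced, strongly connected network, whose links all have weight $a$ and whose sensors include $S_0$, with the following property. For every $\sigma$ there is $\chi_0>0$ such that, under Assumptions 3 and 4 with $\chi\le\chi_0$:*

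*(i) if there is no bias, then with probability at least $1-\varepsilon$,*
$$\frac1N\sum_i\ell_{s_i}(x_i(k))\ge\rho-\varepsilon \tag{5}$$
*for all $k$ with $\tau(k)\le T$;*

*(ii) there is a bias with $\|d_i(k)\|\le\delta$, given by a continuous function of $x_i(k)$, under which (5) holds for all $k\ge0$ with probability at least $1-\varepsilon$.*

**Remark 3.** If some finite set of sensors is globally observable, we may take it as $S_0$. The failure is then due neither to missing information nor to missing links. The size and degrees of the network depend on the given data and may be large.

The second result concerns exact rest points. For a fixed network and $x=(x_1,\dots,x_N)$, put
$$F_i(x)=\sum_ja_{ij}(x_j-x_i)+b_{s_i}(x_i).$$
Call $x\in(\operatorname{int}\Theta)^N$ a *false equilibrium* if $F_i(x)=0$ for all $i$ and $\sum_i\ell_{s_i}(x_i)>0$. Without noise and bias, the algorithm never leaves such a point.

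**Theorem 3.2.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) No fixed strongly connected network has a false equilibrium.*

*(ii) For every finite family $(x_\alpha,s_\alpha)\in\operatorname{int}\Theta\times S$, there are a convex function $V$ and subgradients $p_\alpha\in\partial V(x_\alpha)$ such that $\ell_{s_\alpha}(x_\alpha)+p_\alpha\cdot b_{s_\alpha}(x_\alpha)\le0$ for all $\alpha$.*

**Remark 4.** Thus convexity is necessary on finite sets even if one asks only that the loss tend to zero on each strongly connected network separately. We do not claim that this weaker property implies $\rho=0$. The linear inequalities behind (ii) are of the type used by Afriat [1] in revealed preference theory.

## 4. Case of time-varying graphs

The matching upper bound needs no connectivity.

**Theorem 4.1.** *Suppose Assumptions 1–4 hold and $\|d_i(k)\|\le\delta$. Let $V\in\mathcal C$ and $G=\max_\Theta\|\nabla V\|$. Then*
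$$R_\infty\le\rho(V)+G\delta\quad\text{a.s.}$$
*If the weights are deterministic, then also*
$$\mathbb ER(k)\le\rho(V)+G\delta+\frac{G\Delta+C\chi}{\tau(k)},$$
*where $C$ depends only on $V,D,\sigma,\delta,\Theta$ and the catalogue.*

Let $\mathfrak N$ be any class of networks that contains, for some $a>0$ and finite $S_0$, all fixed, balanced, strongly connected networks with link weight $a$ and sensors including $S_0$. For instance, $\mathfrak N$ may consist of just these networks, or of all networks. Let $\mathcal E(\delta)$ be the least number such that $R_\infty\le\mathcal E(\delta)$ a.s. for all networks in $\mathfrak N$ and all initial states, noises, gains and biases satisfying Assumptions 3 and 4 and $\|d_i(k)\|\le\delta$.

**Corollary 4.1.** *Under Assumptions 1 and 2,*
$$\lim_{\delta\downarrow0}\mathcal E(\delta)=\rho. \tag{6}$$
*Moreover, the following are equivalent.*

*(i) $\rho=0$.*

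*(ii) (Robust convergence.) $\mathcal E(\delta)\to0$ as $\delta\downarrow0$.*

*(iii) (Uniform convergence without bias.) For every $\varepsilon>0$ there is $T>0$ with the following property. On each network in $\mathfrak N$ with deterministic weights, if $\chi$ is small enough in terms of the network and $\sigma$, the algorithm without bias satisfies $\mathbb ER(k)\le\varepsilon$ for all initial states whenever $\tau(k)\ge T$.*

To recover the parameter itself we need connectivity and observability.

**Assumption 5.** There are an integer $h\ge1$ and a constant $a_0>0$ such that the following holds a.s. for every $m\ge0$. With $I_m=\{mh,\dots,(m+1)h-1\}$ and $C_m=\sum_{k\in I_m}c(k)$, the links $j\to i$ satisfying $\sum_{k\in I_m}c(k)a_{ij}(k)\ge a_0C_m$ form a strongly connected digraph.

**Assumption 6.** (a) $\sum_i\ell_{s_i}(x)>0$ for $x\in\Theta\setminus\{\theta\}$. (b) $\sum_iH_{s_i}(\theta)^TH_{s_i}(\theta)\succ0$. (c) $(x-\theta)\cdot b_{s_i}(x)\le0$ whenever $\ell_{s_i}(x)=0$.

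**Remark 5.** Assumption 5 holds for every fixed strongly connected graph. It also holds if the union of the graphs over each $I_m$ is strongly connected, the positive weights are bounded below, and $c(k+1)/c(k)$ is bounded away from $0$ and $\infty$. For the prediction loss, Assumption 6(c) is automatic, and (a), (b) are the usual observability and rank conditions of least squares [11].

**Theorem 4.2.** *Suppose Assumptions 1–6 hold, $\rho=0$, and $d_i(k)\to0$ a.s. Then $x_i(k)\to\theta$ almost surely and in mean square, for every agent and every initial state.*

**Remark 6.** Suppose (1) holds with $W_i\succeq0$ and $\sum_iW_i\succ0$. Letting $x\to y=\theta$ in (1) gives $W_i\preceq H_i(\theta)^TH_i(\theta)$, so the loss in Remark 2 satisfies Assumption 6. Under Assumptions 1–4, Theorem 4.2 then replaces JCPE by Assumption 5 and gives almost sure convergence. Indefinite matrices $W_i$, which [15] permits for particular graphs, are not covered by this remark.

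## 5. Proofs of the theorems

We need three lemmas.

**Lemma 5.1** (Strassen [12])**.** *Let $\mu_1,\mu_2$ be compactly supported probability measures on $\mathbb R^n$ with $\int U\,d\mu_1\le\int U\,d\mu_2$ for every convex $U:\mathbb R^n\to\mathbb R$. Then there are random vectors $X\sim\mu_1$ and $Y\sim\mu_2$ with $\mathbb E[Y|X]=X$.*

Consider the compact set
$$Z=\{(x,s,\nu):x\in\Theta,\ s\in S,\ \nu\in K(x),\ \|\nu\|\le B\}.$$
On $Z$ we regard $x$, $\ell=\ell_s(x)$ and $u=b_s(x)-\nu$ as continuous functions.

**Lemma 5.2.** *There is a probability measure $\mu$ on $Z$ such that $\int\ell\,d\mu\ge\rho$ and $\int\nabla U(x)\cdot u\,d\mu\ge0$ for every convex $U\in C^1(\mathbb R^n)$.*

**Proof.** We first show that every such $U$ satisfies
$$\max_Z\,[\ell+\nabla U(x)\cdot u]\ge\rho. \tag{7}$$
For $\lambda>0$ consider the Moreau envelope
$$V_\lambda(x)=\min_{z\in\Theta}\Big\{U(z)+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$
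It is convex and has the Lipschitz gradient $p=(x-z)/\lambda$, where $z\in\Theta$ is the minimizer. Hence $p\cdot\nu\ge0$ for $x\in\Theta$ and $\nu\in K(x)$, so $V_\lambda\in\mathcal C$.

Let $x\in\Theta$. Optimality of $z$ gives $p=\nabla U(z)+\nu'$ with $\nu'\in K(z)$, and $p\cdot\nu'\le0$ because $x\in\Theta$. Consequently
$$\|p\|\le\max_\Theta\|\nabla U\|,\qquad\|\nu'\|^2\le-\nabla U(z)\cdot\nu'.$$
Put $\nu=B\nu'/\|\nu'\|$, or $\nu=0$ if $\nu'=0$. Then $\nu'\cdot b_s(z)\le B\|\nu'\|\le-\nabla U(z)\cdot\nu$, and therefore
$$\ell_s(z)+p\cdot b_s(z)\le\ell_s(z)+\nabla U(z)\cdot(b_s(z)-\nu).$$
Since $\|x-z\|=\lambda\|p\|\to0$ uniformly, $\limsup_{\lambda\to0}\rho(V_\lambda)$ is at most the left side of (7). This proves (7).

The functions $\ell-\rho+\nabla U\cdot u$ form a convex subset of $C(Z)$. By (7), it is disjoint from the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ with $\int(\ell-\rho+\nabla U\cdot u)\,d\mu\ge0$ for all $U$. Taking $U=0$ gives the first claim. Replacing $U$ by large multiples of itself gives the second. □

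**Lemma 5.3.** *Let $a,\eta>0$ and a finite set $S_0\subset S$ be given. There are a fixed, balanced, strongly connected network with link weight $a$ and sensors including $S_0$, and a point $x^*\in\Theta^N$, such that*
$$\frac1N\sum_i\ell_{s_i}(x_i^*)\ge\rho-\eta,\qquad F_i(x^*)\cdot(y-x_i^*)\le\eta\quad\text{for all }i\text{ and }y\in\Theta. \tag{8}$$

**Proof.** Call nonnegative numbers $q_{\alpha\beta}$ a *circulation* if $\sum_\beta q_{\alpha\beta}=\sum_\beta q_{\beta\alpha}$ for all $\alpha$. Let $t>0$ be small. The constants in $O(t)$ depend only on $\Theta$, $\theta$ and the catalogue.

*Step 1: a circulation from the measure.* Put $y=x+tu$ on $Z$. Convexity and Lemma 5.2 give $\int U(y)\,d\mu\ge\int U(x)\,d\mu$ for convex $C^1$ functions $U$, and hence for all convex $U$ by mollification. Let $(X,Y)$ be the coupling of the laws of $x$ and $y$ given by Lemma 5.1.

Given $(X,Y)$, draw independently $\omega$ from $\mu(\cdot\,|\,x=X)$ and $\omega'$ from $\mu(\cdot\,|\,y=Y)$. Both have law $\mu$, and $\omega$ is conditionally independent of $Y$ given $X$. Thus
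$$\mathbb E[y(\omega')\,|\,\omega]=x(\omega). \tag{9}$$

Partition $Z$ into finitely many Borel sets $Z_\alpha$ on which $x$ and $y$ vary by at most $t^2$ and $\ell$ by at most $t$. Discard the null sets. Choose $(x_\alpha,s_\alpha,\nu_\alpha)\in Z_\alpha$, let $y_\alpha$ be the value of $y$ there, and put
$$m_\alpha=\mu(Z_\alpha),\qquad q_{\alpha\beta}=t^{-1}\,\mathbb P(\omega\in Z_\alpha,\ \omega'\in Z_\beta).$$
Row $\alpha$ and column $\alpha$ of $q$ both sum to $m_\alpha/t$, so $q$ is a circulation. Averaging (9) over $Z_\alpha$ gives
$$\Big\|\frac t{m_\alpha}\sum_\beta q_{\alpha\beta}y_\beta-x_\alpha\Big\|\le2t^2.$$
Substituting $x_\alpha=y_\alpha-t(b_{s_\alpha}(x_\alpha)-\nu_\alpha)$ and dividing by $t$, we obtain
$$\frac1{m_\alpha}\sum_\beta q_{\alpha\beta}(y_\beta-y_\alpha)+b_{s_\alpha}(x_\alpha)=\nu_\alpha+O(t),\qquad\sum_\alpha m_\alpha\ell_{s_\alpha}(x_\alpha)\ge\rho-O(t). \tag{10}$$

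*Step 2: adjustments.* For each $s\in S_0$ add an index $\gamma$ with
$$x_\gamma=x_1,\quad s_\gamma=s,\quad\nu_\gamma=0,\quad y_\gamma=y_1+tb_s(x_1),\quad m_\gamma=m',\quad q_{\gamma1}=q_{1\gamma}=m'/t.$$
The first relation in (10) holds exactly for $\gamma$. Divide $m$ and $q$ by the new total mass. If $m'$ is small enough, (10) persists for all indices. Also $\|y_\alpha-x_\alpha\|\le3Bt$ for all $\alpha$.

Let $\Theta$ contain the ball of radius $r$ about $\theta$. Put $\kappa=4Bt/r<1$ and $\bar y_\alpha=\theta+(1-\kappa)(y_\alpha-\theta)$. Then
$$\bar y_\alpha=(1-\kappa)x_\alpha+\kappa\Big[\theta+\frac{1-\kappa}{\kappa}(y_\alpha-x_\alpha)\Big]\in\operatorname{int}\Theta,\qquad\bar y_\alpha=x_\alpha+O(t).$$
Replace $q$ by $q/(1-\kappa)$. The first relation in (10) now holds with $\bar y$ in place of both $x$ and $y$. For every $y\in\Theta$,
$$\nu_\alpha\cdot(y-\bar y_\alpha)\le\nu_\alpha\cdot(x_\alpha-\bar y_\alpha)=O(t).$$
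We may therefore fix $t$ so that, for all $\alpha$ and $y\in\Theta$,
$$\Big[\frac1{m_\alpha}\sum_\beta q_{\alpha\beta}(\bar y_\beta-\bar y_\alpha)+b_{s_\alpha}(\bar y_\alpha)\Big]\cdot(y-\bar y_\alpha)<\frac\eta2,\qquad\sum_\alpha m_\alpha\ell_{s_\alpha}(\bar y_\alpha)>\rho-\frac\eta2. \tag{11}$$
These inequalities survive small perturbations. Add a small constant to every $q_{\alpha\beta}$, and then perturb so that all $m_\alpha$ and $q_{\alpha\beta}/a$ are positive rationals. The conditions $\sum_\alpha m_\alpha=1$ and "$q$ is a circulation" can be kept, because they are linear with rational coefficients.

*Step 3: the graph.* Choose $N_0$ so that $N_\alpha=N_0m_\alpha$ and $N_{\alpha\beta}=N_0q_{\alpha\beta}/a$ are integers, and let $M>\max N_{\alpha\beta}$. For each $\alpha$, take a complete digraph on $MN_\alpha$ agents with sensor $s_\alpha$. Label $M$ of these agents $(\alpha,g)$, $g\in\mathbb Z/M\mathbb Z$, and call them gateways. For $\beta\ne\alpha$, let $(\alpha,g)$ receive from
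$$(\beta,g+1),\dots,(\beta,g+N_{\alpha\beta}).$$
Give all links weight $a$. The graph is strongly connected, and it is balanced because $q$ is a circulation.

Put $h_\alpha=a\sum_\beta N_{\alpha\beta}(\bar y_\beta-\bar y_\alpha)$. Place the gateways of cluster $\alpha$ at $\bar y_\alpha+h_\alpha/(aMN_\alpha)$ and its other agents at $\bar y_\alpha$. These points lie in $\Theta$ for large $M$. The consensus term $\sum_ja_{ij}(x_j^*-x_i^*)$ equals $h_\alpha/N_\alpha$ at a non-gateway. At a gateway it tends, as $M\to\infty$, to
$$h_\alpha-\frac{N_\alpha-1}{N_\alpha}h_\alpha=\frac{h_\alpha}{N_\alpha}=\frac1{m_\alpha}\sum_\beta q_{\alpha\beta}(\bar y_\beta-\bar y_\alpha).$$
Cluster $\alpha$ contains the fraction $m_\alpha$ of all agents. Hence (11) implies (8) for large $M$. □

**Proof of Theorem 3.1.** Take the network of Lemma 5.3, with $\eta$ to be fixed below, and start at $x^*$. Write $\tilde x_i=x_i(k)-x_i^*$ and $c=c(k)$. We have
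$$F_i(x(k))=F_i(x^*)+\sum_ja_{ij}(\tilde x_j-\tilde x_i)+b_{s_i}(x_i(k))-b_{s_i}(x_i^*).$$
Use the nonexpansiveness of $\Pi_\Theta$, (8), and $2\tilde x_i\cdot(\tilde x_j-\tilde x_i)\le\|\tilde x_j\|^2-\|\tilde x_i\|^2$. This gives
$$\|\tilde x_i(k+1)\|^2\le\sum_jP_{ij}\|\tilde x_j\|^2+2c\big(\eta+L\|\tilde x_i\|^2+\tilde x_i\cdot d_i\big)+\zeta_i(k),$$
where $\zeta_i(k)=2c\,\tilde x_i\cdot\xi_i+c^2\|F_i(x(k))+d_i+\xi_i\|^2$.

Let $Y_i(k)=\sum_{t<k}\zeta_i(t)$ and $\eta'=\eta/(D+L+1)$. By Doob's inequality, $\mathbb E\sup_k|Y_i(k)|=O(\sqrt\chi+\chi)$. For small $\chi$, the event that $|Y_i(k)|\le\eta'$ for all $i,k$ therefore has probability at least $1-\varepsilon$. On this event, $\psi_i(k)=\|\tilde x_i(k)\|^2-Y_i(k)$ satisfies
$$\psi_i(k+1)\le\sum_jP_{ij}\psi_j(k)+2c\big(\eta+D\eta'+L\|\tilde x_i\|^2+\tilde x_i\cdot d_i\big). \tag{12}$$
Put $\psi(k)=\max\{0,\psi_1(k),\dots,\psi_N(k)\}$, so that $\psi(0)=0$.

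(i) With no bias, (12) gives $\psi(k+1)\le(1+2Lc)\psi(k)+4\eta c$. Hence
$$\|\tilde x_i(k)\|^2\le\eta(1+4Te^{2LT})\qquad\text{whenever }\tau(k)\le T.$$

(ii) Let $d_i(k)$ be the projection of $-(L+1)\tilde x_i(k)$ onto the ball of radius $\delta$ about $0$. Require $(L+1)\sqrt{3\eta}\le\delta$. If $\psi(k)\le2\eta$, then $\|\tilde x_i\|^2\le3\eta$ and $d_i=-(L+1)\tilde x_i$. Since $P_{ii}\ge2c$, (12) gives
$$\psi_i(k+1)\le\sum_jP_{ij}\psi_j(k)-2c\,\psi_i(k)+4\eta c\le(1-2c)2\eta+4\eta c=2\eta.$$
By induction, $\|\tilde x_i(k)\|^2\le3\eta$ for all $k$.

Neither bound depends on the network. By (8) and the uniform continuity of $\ell$, a sufficiently small $\eta$ yields (5) in both cases. □

**Proof of Theorem 3.2.** Assume (ii), and let $x$ satisfy $F_i(x)=0$ for all $i$ on a strongly connected network. Let $\pi$ be a positive left null vector of its Laplacian. Applying (ii) to the pairs $(x_i,s_i)$ gives
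$$0=\sum_i\pi_i\,p_i\cdot F_i(x)\le\sum_{i,j}\pi_ia_{ij}[V(x_j)-V(x_i)]-\sum_i\pi_i\ell_{s_i}(x_i)=-\sum_i\pi_i\ell_{s_i}(x_i).$$
So $x$ is not a false equilibrium.

Suppose (ii) fails for some family, and write $b_\alpha=b_{s_\alpha}(x_\alpha)$, $\ell_\alpha=\ell_{s_\alpha}(x_\alpha)$. The linear system
$$V_\beta-V_\alpha-p_\alpha\cdot(x_\beta-x_\alpha)\ge0\quad(\alpha\ne\beta),\qquad-p_\alpha\cdot b_\alpha\ge\ell_\alpha$$
in the unknowns $V_\alpha,p_\alpha$ is infeasible. Otherwise $V(x)=\max_\alpha\{V_\alpha+p_\alpha\cdot(x-x_\alpha)\}$ would satisfy (ii). By Farkas' lemma there are $m_\alpha\ge0$ and a circulation $q$ with zero diagonal such that
$$\sum_\beta q_{\alpha\beta}(x_\beta-x_\alpha)+m_\alpha b_\alpha=0\quad\text{for all }\alpha,\qquad\sum_\alpha m_\alpha\ell_\alpha>0. \tag{13}$$

We remove, one at a time, the indices $\gamma$ with $m_\gamma=0$. If $q_\gamma:=\sum_\beta q_{\gamma\beta}=0$, then $\gamma$ is isolated and can be deleted. Otherwise $x_\gamma=\sum_\beta q_{\gamma\beta}x_\beta/q_\gamma$. In that case add $q_{\alpha\gamma}q_{\gamma\beta}/q_\gamma$ to each $q_{\alpha\beta}$, and delete $\gamma$ and all diagonal entries. This preserves (13) and the circulation property.

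The graph of a circulation is a disjoint union of strongly connected components. Choose one containing an index with $\ell_\alpha>0$. With weights $q_{\alpha\beta}/m_\alpha$, it has a false equilibrium. □

**Proof of Theorem 4.1.** Write $x_i=x_i(k)$, $x_i^+=x_i(k+1)$ and $\bar x_i=\sum_jP_{ij}x_j\in\Theta$. By (3),
$$x_i^+=\bar x_i+cu_i-\nu\ \text{ with }\nu\in K(x_i^+),\qquad\|x_i^+-x_i\|\le c(D\Delta+\|u_i\|). \tag{14}$$
Since $V\in\mathcal C$,
$$V(x_i^+)\le V(\bar x_i)+\nabla V(x_i^+)\cdot(x_i^+-\bar x_i)\le V(\bar x_i)+c\,\nabla V(x_i^+)\cdot u_i.$$
Let $L_V$ be the Lipschitz constant of $\nabla V$, and let $J_i(k)=\sum_jP_{ij}V(x_j)-V(\bar x_i)\ge0$. Then
$$V(x_i^+)\le\sum_jP_{ij}V(x_j)-J_i(k)+c\,\nabla V(x_i)\cdot\big(b_{s_i}(x_i)+d_i\big)+\zeta_i(k), \tag{15}$$
where now
$$\zeta_i(k)=c\,\nabla V(x_i)\cdot\xi_i+L_Vc^2\|u_i\|(D\Delta+\|u_i\|).$$
We have $\mathbb E\zeta_i(k)\le Cc^2(k)$. If the weights are deterministic, multiply (15) by $\pi_i(k+1)$, take expectations, and sum over $i$ and time. Since $\nabla V\cdot b_s\le\rho(V)-\ell_s$ and $V$ varies by at most $G\Delta$, this gives the bound on $\mathbb ER(k)$.

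For random weights $\pi(k)$ need not be adapted, so we argue pathwise. The series $\sum_k\zeta_i(k)$ converges a.s., being the sum of an $L^2$-bounded martingale and a nonnegative series with finite mean. Its tails $Y_i(k)=\sum_{t\ge k}\zeta_i(t)$ tend to zero, so
$$Y_i(k)-\sum_jP_{ij}Y_j(k)=c\sum_ja_{ij}\big(Y_i(k)-Y_j(k)\big)=o(c(k)).$$
Put $U(k)=\sum_i\pi_i(k)[V(x_i(k))+Y_i(k)]$. From (15),
$$U(k+1)\le U(k)+\sum_i\pi_i(k+1)\Big[-J_i(k)+c\,\nabla V(x_i)\cdot\big(b_{s_i}(x_i)+d_i\big)\Big]+o(c(k)). \tag{16}$$
The sequence $U(k)$ is bounded. Summing (16) and dividing by $\tau(k)\to\infty$ gives $R_\infty\le\rho(V)+G\delta$. □

**Proof of Corollary 4.1.** Theorem 3.1(ii) gives $\mathcal E(\delta)\ge\rho$ for every $\delta>0$. Theorem 4.1 gives $\limsup_{\delta\downarrow0}\mathcal E(\delta)\le\rho(V)$ for every $V\in\mathcal C$. This proves (6) and the equivalence of (i) and (ii).

If $\rho=0$, choose $V$ with $\rho(V)\le\varepsilon/2$ and put $T=2(G\Delta+1)/\varepsilon$. Theorem 4.1 gives (iii) once $C\chi\le1$.

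If $\rho>0$, let $T>0$ be arbitrary and apply Theorem 3.1(i) with horizon $T+1$ and $\varepsilon=\min\{\rho,1\}/2$. At the first $k$ with $\tau(k)\ge T$ we get $\mathbb ER(k)\ge\rho/4$. So (iii) fails. □

**Proof of Theorem 4.2.** Apply (16) to a sequence of functions with $\rho(V)\to0$. Since $d_i(k)\to0$, we get $R(k)\to0$ a.s. The rest of the argument is pathwise.

*Step 1: every agent keeps a positive influence.* Group consecutive windows $I_m$ into blocks on which the gains sum to between $1$ and $1+h$. By Assumption 5, for each block and each nonempty proper set $A$ of agents, some pair $i\in A$, $j\notin A$ satisfies $\sum c(k)a_{ij}(k)\ge a_0/N^2$, the sum being over the block. The pairs with this property thus form a strongly connected digraph.

Since $P_{ii}(k)\ge e^{-2Dc(k)}$, the product of the $P(k)$ over a block has diagonal entries at least $\gamma_0=e^{-2D(1+h)}$. Its off-diagonal $(i,j)$ entry is at least $\gamma_0\sum c(k)a_{ij}(k)$. Hence all entries of the product over $N$ blocks are at least $\gamma^N$, where $\gamma=\gamma_0\min\{1,a_0/N^2\}$. It follows that $\pi_i\ge\gamma^N$ at the start of each block. As $\pi_i(k)\ge P_{ii}(k)\pi_i(k+1)$, we obtain $\pi_i(k)\ge\pi_*:=\gamma_0\gamma^N$ for all $i,k$.

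*Step 2: an inequality over windows.* Now take $V(x)=\|x-\theta\|^2\in\mathcal C$. Then
$$J_i(k)=\frac12\sum_{j,l}P_{ij}P_{il}\|x_j-x_l\|^2\ge\frac c2\sum_ja_{ij}\|x_j-x_i\|^2.$$
Because $\sum_kc^2(k)\|u_i(k)\|^2<\infty$ a.s., (14) shows that the motion of the state within $I_m$ tends to zero. Put
$$X_m=x(mh),\quad U_m=U(mh),\quad Q(X)=\max_{i,j}\|X_i-X_j\|^2,\quad\Gamma_i(x)=2(x-\theta)\cdot b_{s_i}(x).$$
Sum (16) over $I_m$ and replace $x(k)$ by $X_m$, at a cost $o(C_m)$. Assumption 5 and the Cauchy–Schwarz inequality along a path give
$$U_{m+1}\le U_m+C_m\Big[-\beta Q(X_m)+\sum_i\bar\pi_{m,i}\Gamma_i(X_{m,i})+o(1)\Big], \tag{17}$$
where $\beta=\pi_*a_0/(2N)$ and $\bar\pi_{m,i}=C_m^{-1}\sum_{k\in I_m}c(k)\pi_i(k+1)\in[\pi_*,1]$.

*Step 3: the state returns near $\theta$.* Let $\Lambda(X)=\sum_i\ell_{s_i}(X_i)$. Since $R(k)\to0$ and $\pi_i\ge\pi_*$, the $C_m$-weighted averages of $\Lambda(X_m)$ tend to zero. By Assumption 6(c) and compactness, for every $\varepsilon>0$ there is $A_\varepsilon$ with $\Gamma_i\le\varepsilon+A_\varepsilon\ell_{s_i}$. Summing (17) therefore shows that the weighted averages of $Q(X_m)$ also tend to zero.

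By Assumption 6(a), the continuous function $Q+\Lambda$ vanishes only at $(\theta,\dots,\theta)$. Put $E_m=\max_i\|X_{m,i}-\theta\|^2$. Then $\liminf E_m=0$, and
$$\pi_*E_m-o(1)\le U_m\le E_m+o(1). \tag{18}$$

*Step 4: it stays there.* We have
$$\Gamma_i(x)=-2\|H_{s_i}(\theta)(x-\theta)\|^2+O(\|x-\theta\|^3).$$
The function $\beta Q(X)+2\pi_*\sum_i\|H_{s_i}(\theta)(X_i-\theta)\|^2$ is homogeneous of degree two in the errors $X_i-\theta$. By Assumption 6(b) it is positive unless they all vanish. So there are $\lambda,r_0>0$ such that the bracket in (17) is at most $-\lambda E_m+o(1)$ whenever $E_m\le r_0$.

Let $0<\varepsilon<\pi_*r_0/2$. For all large $m$, (17) and (18) show that $U_m\le\varepsilon$ implies
$$U_{m+1}\le(1-\lambda C_m)U_m+o(C_m)\le\varepsilon.$$
By Step 3, $U_m\le\varepsilon$ infinitely often, and hence for all large $m$. Thus $E_m\to0$, and $x_i(k)\to\theta$ a.s. Mean square convergence follows because $\Theta$ is bounded. □

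## 6. Examples

Throughout this section we use the prediction loss and no bias. The coordinate vectors are $e_1,\dots,e_n$.

**Example 1** (Locating a source from the ground)**.** Let $n\ge2$, $0<h_0<R_0$ and
$$\Theta=\{x:x_n\ge h_0,\ \|x\|\le R_0\}.$$
Let $S$ be a compact set of stations in the hyperplane $\{x_n=0\}$. Station $s$ measures $f_s(x)=\Psi(\|x-s\|^2)$, where $\Psi\in C^2(0,\infty)$ and $\Psi'$ never vanishes. This includes range, squared range and received signal strength. Fidan and Kiraz [4] obtain global convergence in range localization by reformulating the cost. Here the least-squares innovation is left unchanged.

**Proposition 6.1.** *In Example 1, $\rho=0$ for every $\theta\in\operatorname{int}\Theta$. Hence, under Assumptions 3–5, the algorithm converges to $\theta$ almost surely and in mean square on every network containing $n$ affinely independent stations.*

**Proof.** Take
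$$V(x)=\frac{\|x-\theta\|^2}{x_n},$$
which is smooth and convex for $x_n>0$. For every $s$ with $s_n=0$, direct calculation gives
$$\nabla V(x)\cdot(x-s)=\frac{\|x-s\|^2-\|\theta-s\|^2}{x_n}. \tag{19}$$
With $s=0$, this shows that $\nabla V(x)\cdot x\ge0$ when $\|x\|=R_0$. When $x_n=h_0$,
$$-\partial_nV=\frac{2(\theta_n-h_0)}{h_0}+\frac{\|x-\theta\|^2}{h_0^2}\ge0.$$
Thus $V\in\mathcal C$. By (19) and the mean value theorem,
$$\nabla V(x)\cdot b_s(x)=-\frac{2\Psi'(\|x-s\|^2)}{x_n\Psi'(y)}\,\ell_s(x)$$
for some $y$ between $\|x-s\|^2$ and $\|\theta-s\|^2$. By compactness the right side is at most $-\kappa\ell_s(x)$ for a constant $\kappa>0$. So $\rho(V/\kappa)=0$.

The distances to $n$ affinely independent stations determine a point of the upper half-space, and the corresponding vectors $\theta-s$ span $\mathbb R^n$. Hence Assumption 6 holds and Theorem 4.2 applies. □

The function $V$ increases with the hyperbolic distance from $\theta$ in the half-space model, in which the level sets of the sensors are totally geodesic.

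Euclidean conditions can fail completely here. Take $h_0=1/2$, $R_0=3$ and stations whose first coordinates lie in $(-1/2,1)$. For $x=e_1+e_n$ and $y=-2e_1+e_n$, every station satisfies
$$(x-y)\cdot(x-s)>0,\qquad\|x-s\|<\|y-s\|.$$
The right side of (1) is therefore negative for every sensor, and the aggregate monotonicity condition of [11] fails. Moreover, any $W_i$ satisfying (1) have $(x-y)^T\sum_iW_i(x-y)<0$. Testing the combined matrix of [15] on $\mathbf 1\otimes(x-y)$ shows that its least eigenvalue is negative for every graph. So neither CPE nor JCPE can hold.

**Example 2** (Mixtures of features)**.** Let $\Phi$ be an injective $C^2$ map from a neighbourhood of $\Theta$ into $\mathbb R^n$, with invertible Jacobian $\Phi'$. Let $S$ be the unit sphere and $f_s(x)=s\cdot\Phi(x)$. The field
$$M(x)=\Phi'(x)^{-1}[\Phi(x)-\Phi(\theta)]$$
satisfies
$$M(x)\cdot b_s(x)=-\ell_s(x). \tag{20}$$

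If $M(x)\cdot w>0$, choose $s$ parallel to $\Phi'(x)^{-T}w$. Then $b_s(x)=-\lambda w$ with $\lambda>0$, so a link of weight $\lambda$ from an agent at $x+w$ holds an agent at $x$ at rest. Consequently, any cycle of interior points $x^1,\dots,x^l,x^{l+1}=x^1$ with
$$M(x^i)\cdot(x^{i+1}-x^i)>0\quad\text{for all }i \tag{21}$$
is a false equilibrium of a directed ring.

Such a ring can be enlarged to satisfy Assumption 6. Add $n$ agents with sensors $e_1,\dots,e_n$, each receiving only from agent 1. If their link weights are large, they have rest points near $x^1$, by the contraction principle. Let agent 1 receive from them with small weights. This changes its vector $w$ only slightly, so it can be brought back to rest by choosing its sensor anew and rescaling its incoming weights. We draw three conclusions.

*(a) Additive sensors.* Let $n\ge2$, let $\Theta=I^n$ for a compact interval $I$, and let $\Phi(x)=(\varphi(x_1),\dots,\varphi(x_n))$ with $\varphi'>0$. Put
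$$g_t(y)=\frac{\varphi(y)-\varphi(t)}{\varphi'(y)}.$$

**Proposition 6.2.** *For these sensors, the algorithm converges almost surely to $\theta$ for all $\theta\in\operatorname{int}\Theta$, all initial states, and all networks, noises and gains satisfying Assumptions 3–6, if and only if $g_t$ is nondecreasing on $I$ for every $t\in I$.*

**Proof.** If the condition holds, then $V(x)=\sum_j\int_{\theta_j}^{x_j}g_{\theta_j}(y)\,dy$ belongs to $\mathcal C$ and $\nabla V=M$. By (20), $\rho=0$, and Theorem 4.2 applies.

Otherwise $g_t'(y)<0$ for some $t,y\in\operatorname{int}I$. Take $\theta=(t,\dots,t)$. For small $\eta>0$, the two points
$$(y+\eta,\,y-\eta,\,t,\dots,t),\qquad(y-\eta,\,y+\eta,\,t,\dots,t)$$
satisfy (21). The enlarged ring has a false equilibrium, at which the noise-free algorithm remains. □

The function $V$ is the Bregman divergence that arises when reparametrized gradient descent is viewed as mirror descent [2]. What the network adds is the requirement that it be convex in $x$.

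For $\varphi=\sin$ we have $g_t'(y)=(1-\sin t\sin y)/\cos^2y>0$. Thus the sensors $\sin x_j$ used in [15] may be replaced by arbitrary mixtures, for any compact $I\subset(-\pi/2,\pi/2)$. For $\varphi=\log$ and $I=[y_0,y_1]$ we have $g_t'(y)=1+\log(y/t)$, so the exact condition is $y_1/y_0\le e$. Beyond this threshold the failure is caused by the network alone: by (20), the centralized least-squares cost of any observable set of these sensors has $\theta$ as its only stationary point.

*(b) When monotonicity is necessary.* Take $\Phi(x)=x$, so that $M(x)=x-\theta$, and add one nonlinear sensor with innovation $b$. Suppose $(x-\theta)\cdot b(x)>0$ at an interior point $x$, and put $y=x-tb(x)$ with $t>0$ small. A link of weight $1/t$ from an agent at $y$ holds the nonlinear agent at rest at $x$. Since $M(y)\cdot(x-y)>0$, a linear agent at $y$ can be held at rest in return. The resulting false equilibrium can be enlarged at the linear agent as above.

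Hence a sensor can be combined with arbitrary linear sensors only if $(x-\theta)\cdot b(x)\le0$ on $\Theta$. In particular, adding correct linear sensors can destroy the convergence in Example 1.

*(c) Direction matters.* Let $n=3$, $\theta=0$, $\Theta=\{\|x\|\le1/2\}$ and $\Phi(x)=(x_1,x_2,x_3+x_1^2)$. Then $M(x)=(x_1,x_2,x_3-x_1^2)$ is a monotone map on $\Theta$. If $a_{ij}=a_{ji}$ and all $F_i(x)$ vanish, then (20) gives
$$0=\sum_iM(x_i)\cdot F_i(x)\le-\sum_i\ell_{s_i}(x_i).$$
So no undirected network has a false equilibrium.

On the other hand, $M\cdot\operatorname{curl}M=2x_1x_2$. Near an interior point where this is nonzero, Darboux's theorem [6] gives coordinates in which $M\cdot dx=dy_3-y_2\,dy_1$. Along the small closed curve $(r\cos t,\ r\sin t,\ \frac{r^2}4\sin2t)$, this form equals $\frac{r^2}2dt$. A sufficiently fine inscribed polygon therefore satisfies (21), and a directed ring has a false equilibrium. Thus Theorem 3.2 cannot be restricted to undirected graphs.

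## 7. Conclusions

For a compact convex parameter set and a compact catalogue of smooth sensors, the worst long-run loss of the projected consensus+innovation algorithm under vanishing bias equals the number $\rho$ in (4). Fixed balanced digraphs already realize this value in the limit, so unbalance and switching impose no further condition on the sensors. When $\rho=0$, joint strong connectivity and observability give almost sure convergence over noisy links. The examples show that the convex function involved need not be Euclidean. It remains open to bound the size of the networks in Theorem 3.1, and to identify the catalogues for which convergence on each network separately already forces $\rho=0$.

## References

[1] S.N. Afriat, The construction of utility functions from expenditure data, Int. Econ. Rev. 8 (1967) 67–77.

[2] E. Amid, M.K. Warmuth, Reparameterizing mirror descent as gradient descent, in: Advances in Neural Information Processing Systems 33, 2020.

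[3] P. De Leenheer, Stability of diffusively coupled linear systems with an invariant cone, arXiv:1812.11218.

[4] B. Fidan, F. Kiraz, On convexification of range measurement based sensor and source localization problems, arXiv:1310.7042.

[5] X. Fu, Y. Chen, T. Li, Continuous-time decentralized online estimation with additive noises, arXiv:2606.31384.

[6] H. Geiges, An Introduction to Contact Topology, Cambridge University Press, Cambridge, 2008.

[7] S. Kar, J.M.F. Moura, K. Ramanan, Distributed parameter estimation in sensor networks: nonlinear observation models and imperfect communication, IEEE Trans. Inf. Theory 58 (2012) 3575–3605.

[8] H. Mangesius, J.-C. Delvenne, On Lyapunov functions and gradient flow structures in linear consensus systems, arXiv:1412.6794.

[9] M. Meng, X. Li, Distributed nonlinear estimation over unbalanced directed networks, IEEE Trans. Signal Process. 68 (2020) 6212–6223.

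[10] R. Redheffer, R. Redlinger, W. Walter, A theorem of La Salle–Lyapunov type for parabolic systems, SIAM J. Math. Anal. 19 (1988) 121–132.

[11] A.K. Sahu, S. Kar, J.M.F. Moura, H.V. Poor, Distributed constrained recursive nonlinear least-squares estimation: algorithms and asymptotics, IEEE Trans. Signal Inf. Process. Netw. 2 (2016) 426–441.

[12] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Stat. 36 (1965) 423–439.

[13] I. Tobasco, D. Goluskin, C.R. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, Phys. Lett. A 382 (2018) 382–386.

[14] B. Touri, A. Nedić, Product of random stochastic matrices, IEEE Trans. Autom. Control 59 (2014) 437–448.

[15] J. Wang, B.-Z. Guo, A new approach to decentralized constrained nonlinear estimation over noisy communication links, J. Math. Anal. Appl. 530 (2024) 127633.

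[16] J. Wang, T. Li, X. Zhang, Decentralized cooperative online estimation with random observation matrices, communication graphs and time delays, IEEE Trans. Inf. Theory 67 (2021) 4035–4059.

[17] Q. Zhang, J.F. Zhang, Distributed parameter estimation over unreliable networks with Markovian switching topologies, IEEE Trans. Autom. Control 57 (2012) 2545–2560.
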